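# On the Time Complexity of Properly Learning Poisson Multinomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(n,k)$-Poisson multinomial distribution (PMD) is the law of the histogram of $n$ independent, not necessarily identical, $k$-sided dice. For fixed $k$, PMDs can be learned to total variation distance $\epsilon$ from $\widetilde O(1/\epsilon^2)$ samples in polynomial time [DKS16a, DDKT16], but the hypothesis is not a PMD. We show that, under the randomized exponential time hypothesis, no proper learner has these guarantees for any $k\ge3$. A proper learner that uses at most $\epsilon^{-2-\gamma}$ samples, for a constant $\gamma=\gamma(k)>0$, needs time $\exp(\widetilde\Omega(\log^{k-1}(1/\epsilon)))$. The same bound holds for agnostic proper learners with any number of samples. We also give a proper learner with nearly optimal sample size and running time $\exp(\widetilde O(\log^{k-1}(n/\epsilon)))$. Hence the exponent $k-1$ is tight for $n\le\mathrm{poly}(1/\epsilon)$.

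## 1 Introduction

Given independent samples from a sum of $n$ independent random vectors, each supported on the standard basis of $\mathbb R^k$, we wish to learn the law of the sum. These laws are the Poisson multinomial distributions. They model counts from heterogeneous populations, and they are central to the study of anonymous games [DP08] and symmetric property estimation [VV11]. A learner is *proper* if it returns the parameters of a PMD, that is, an explanation of the counts by $n$ independent individuals.

The case $k=2$ was studied first. [DDS12] gave a proper learner with $\widetilde O(1/\epsilon^2)$ samples and quasi-polynomial running time, and [DKS16b] reduced the time to $(1/\epsilon)^{O(\log\log(1/\epsilon))}$. For every fixed $k$, [DKT15] showed that $\widetilde O(1/\epsilon^2)$ samples suffice, which is optimal up to logarithmic factors. [DKS16a, DDKT16] then attained this sample size in polynomial time. Their hypotheses are described by a sparse Fourier transform and are not PMDs.

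For $k\ge3$, the best proper learner we know of searches the cover of [DKS16a] and takes time $n^{O(1)}\exp(\widetilde O(\log^k(1/\epsilon)))$. The size of this cover is nearly optimal in $\epsilon$. Cover size need not be a computational barrier, however. The algorithm of [DKS16b] beats it for $k=2$, and that paper raised the problem of faster proper learning for PMDs. This leads to the following question.

> *Can PMDs be properly learned in polynomial time from a nearly optimal number of samples?*

We show that the answer is no for every $k\ge3$, under the randomized exponential time hypothesis. We also find the correct power of $\log(1/\epsilon)$ in the exponent of the running time.

The parameters of a PMD are $n$ points in $\mathbb R^{k-1}$, and proper learning amounts to finding points with prescribed low-order moments. Our reduction has two ingredients.

The first is a rigid *swap*: two planar point sets that share their moments up to order ten with each other and with no other set of their size. A tiny copy of it stores one bit, which first shows at order eleven.

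The second is a *reservoir* of isolated points. The reduction must generate samples from a PMD that stores a satisfying assignment, without knowing the assignment. Moving the reservoir points cancels the effect of the bits on all moments that the samples can reveal, except for certain weighted sums along lines. These sums cannot be cancelled, and we use them to express the formula.

**Organization:** Section 1.1 fixes notation. Section 2 states the results and discusses related work. Section 3 relates PMDs to moments, Section 4 describes the reduction, and Section 5 proves the lower bound. The appendices contain the proofs of the lemmas and of the upper bound.

### 1.1 Preliminaries

**General notation:** Throughout, $k\ge3$ is fixed, $D=k-1$, and implied constants may depend on $k$. The notation $\widetilde O(F),\widetilde\Omega(F)$ hides powers of $\log F$. We write $[g]=\{1,\dots,g\}$. For a polynomial $f$, $\|f\|$ is the sum of the absolute values of its coefficients. For a finite multiset $X\subset\mathbb R^D$ we write $X(f)=\sum_{u\in X}f(u)$. The numbers $X(u^\alpha)$ with $|\alpha|=j$ are its *moments of order $j$*.

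**PMDs:** The $(n,k)$-PMD whose rows are the probability vectors $p_1,\dots,p_n\in\mathbb R^k$ has generating polynomial $\prod_i\langle p_i,z\rangle$. Every sample determines $n$.

**Proper learning:** A *$\tau$-tolerant proper learner* receives $\epsilon$ and samples from a distribution within total variation distance $\tau$ of an $(n,k)$-PMD $P$. With probability at least $2/3$, it outputs the rows of an $(n,k)$-PMD $Q$ with $d_{TV}(P,Q)\le\epsilon$. A *proper learner* is the case $\tau=0$.

**Complexity assumption:** The randomized exponential time hypothesis (rETH) states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ clauses in time $O(2^{c_0m})$. By the sparsification lemma [IPZ01], this is equivalent to the formulation in terms of the number of variables.

## 2 Results

Our main result is the following lower bound.

**Theorem 2.1 (Hardness of proper learning).** *Assume rETH. For every $k\ge3$ there are $c,\gamma>0$ such that no algorithm with running time*
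$$\exp\Big(c\,\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{k-1}\Big)$$
*is either of the following:*

*(a) a proper learner for $(n,k)$-PMDs that uses at most $\epsilon^{-2-\gamma}$ samples;*

*(b) an $\epsilon^{1+\gamma}$-tolerant proper learner for $(n,k)$-PMDs, with any number of samples.*

*This holds even when $n\le\log^{k-1}(1/\epsilon)$.*

Our second result is an algorithm with the same exponent.

**Theorem 2.2 (A faster proper learner).** *Let $L=\log(n/\epsilon)$. There is an $\epsilon/L^{O(1)}$-tolerant proper learner for $(n,k)$-PMDs that uses $L^{O(1)}/\epsilon^2$ samples and runs in time $\exp(O(L^{k-1}\log^kL))$.*

**Applications:** An agnostic learner with error $O(\mathrm{opt})+\epsilon/2$ is $\Omega(\epsilon)$-tolerant, so Theorem 2.1(b) applies to it. The reduction also produces an explicit table of probabilities in deterministic polynomial time, which gives the following.

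**Corollary 2.3 (Fitting a PMD).** *For every $k\ge3$ and $C\ge1$ the following task is NP-hard: given the probability table of a distribution, find an $(n,k)$-PMD whose total variation distance from it is at most $C$ times the smallest possible.*

**Tightness of our results:** For $n\le\mathrm{poly}(1/\epsilon)$, the two theorems show that under rETH the optimal running time is
$$\exp\big(\widetilde\Theta(\log^{k-1}(1/\epsilon))\big).$$
This holds both for proper learning from $\widetilde O(1/\epsilon^2)$ samples and for $\epsilon^{1+\gamma}$-tolerant proper learning.

**Comparison to earlier proper learners:** In this range of $n$, Theorem 2.2 lowers the exponent of the cover-based learner from $k$ to $k-1$. Its outline follows the algorithm of [DKS16b] for $k=2$: group the parameters, reduce the number of distinct values in each group, and solve a polynomial system that fits the Fourier transform. It also uses the sparsity of the Fourier transform of a PMD [DKS16a, DDKT16], which we reprove in the form we need.

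The cover lower bound of [DKS16a] limits only algorithms that enumerate a cover. We know of no earlier superpolynomial lower bound for general algorithms at fixed $k$.

**Other related work:** Separations between proper and improper learning go back to [PV88]. Tradeoffs between sample size and running time appear in [DGR99, BR13, DLS13], under cryptographic or average-case assumptions. Ours uses a worst-case assumption. Point sets with equal low-order moments, known as Prouhet–Tarry–Escott solutions, were used for hardness of Reed–Solomon decoding in [GGG18]. There the points come from a given finite set. A learner may place its points anywhere, which is why we need rigidity. No rigid swap exists on the line, where the sorted tuples with prescribed initial moments form a connected set [Kos89].

**Limitations of our work:** Theorem 2.1 does not exclude a polynomial-time proper learner that both assumes an exact PMD and draws $\epsilon^{-C}$ samples for a large constant $C$. We leave that case open. Theorem 2.2 depends on $\log(n/\epsilon)$, so the cover-based learner remains faster for very large $n$.

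## 3 Moments of PMDs

Fix a scale $\delta\in(0,1]$. Associate with $u\in\mathbb R^D$ the row
$$\Big(\tfrac1k+\delta u_1,\ \dots,\ \tfrac1k+\delta u_D,\ \tfrac1k-\delta\textstyle\sum_au_a\Big).$$
Every $(n,k)$-PMD is then $P_X$ for a multiset $X$ of $n$ points. With $\sigma=(z_1+\dots+z_k)/k$ and $w_a=z_a-z_k$, its generating polynomial is $\prod_{u\in X}(\sigma+\delta\langle u,w\rangle)$.

The link between moments and distance underlies the covers of [DKT15, DKS16a]. We need the following two versions, which are proved in Appendix A.

**Lemma 3.1.** *If $P_X,P_Y$ are $(n,k)$-PMDs with $d_{TV}(P_X,P_Y)\le\epsilon$, then every polynomial $f$ satisfies*
$$|X(f)-Y(f)|\le6\epsilon\,(16n/\delta)^{\deg f}\,\|f\|.$$

For the converse we allow moments that need not come from a multiset. Let $\mathcal M$ be a real linear functional on polynomials in $u$. Define homogeneous polynomials $e_j(z)$ by
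$$\sum_{j\ge0}e_jt^j=\exp\Big(\sum_{s\ge1}\frac{(-1)^{s-1}(\delta t)^s}{s}\,\mathcal M(\langle u,w\rangle^s)\Big).\tag{1}$$
Let $P_{\mathcal M}$ be the table of coefficients of $\sum_{j=0}^n\sigma^{n-j}e_j$. For $\mathcal M=X$ this is $P_X$. Put
$$N(\mathcal M)=\sum_{s\ge1}(k^2\delta)^s\max_{|\alpha|=s}|\mathcal M(u^\alpha)|.$$

**Lemma 3.2.** *Let $P_X$ be an $(n,k)$-PMD, and suppose that $N(X)\le1/8$ and $N(\mathcal M-X)\le1/8$. Then $P_{\mathcal M}$ is a probability distribution, and $|P_{\mathcal M}/P_X-1|\le2N(\mathcal M-X)$ pointwise.*

## 4 The reduction

We pass through the following intermediate problem.

**Definition 4.1 (Line system).** A *line system of side $g$* consists of:

- a set of sites $S\subseteq[g]^D$;
- integer weights $s_{c,a}$ for $c\in S$ and $a\in[D]$, exactly two of which are nonzero for each $c$;
- an integer $b_\ell$ for each axis-parallel line $\ell$ of $[g]^D$.

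All these integers have absolute value $2^{O(g)}$. A *solution* is a vector $x\in\{0,1\}^S$ such that $\sum_{c\in\ell\cap S}s_{c,a}x_c=b_\ell$ for every $a$ and every line $\ell$ of direction $a$.

Given a learner, we decide a 3-CNF formula $\varphi$ as follows.

> **Algorithm 1:** Decide$(\varphi)$
> 1. $\mathcal S=\mathrm{lineSystem}(\varphi)$.
> 2. $(\mathcal M,n,\delta,\epsilon)=\mathrm{encode}(\mathcal S)$.
> 3. Reject if $P_{\mathcal M}$ is not a distribution. Otherwise run the learner on samples from $P_{\mathcal M}$, and let $P_Y$ be its output.
> 4. $x'=\mathrm{decode}(Y)$. Accept if and only if $x'$ solves $\mathcal S$.

The next three lemmas give the guarantees of Lines 1, 2 and 4.

**Lemma 4.2.** *Given a 3-CNF formula with $m$ clauses,* lineSystem *constructs in polynomial time a line system of side $g=\Theta(m^{1/D})$ that has a solution if and only if the formula is satisfiable.*

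**Lemma 4.3.** *The output of* encode *has $n=O(g^D)$ and $\log(1/\epsilon)=\Theta(g\log g)$. There is a constant $\gamma>0$ such that each solution $x$ of $\mathcal S$ yields an $(n,k)$-PMD $P_X$ with $|P_{\mathcal M}/P_X-1|\le\epsilon^{1+\gamma}/2$ pointwise.*

**Lemma 4.4.** *Let $P_X$ be as in Lemma 4.3. If $P_Y$ is any $(n,k)$-PMD with $d_{TV}(P_X,P_Y)\le\epsilon$, then* decode$(Y)$ *solves $\mathcal S$.*

### 4.1 Description of encode and decode

**The swap.** We regard $\mathbb R^2$ as a coordinate plane in $\mathbb R^D$.

**Lemma 4.5 (Rigid swap).** *There are multisets $T^0,T^1\subset\mathbb R^2$ of 30 points each, and a constant $\theta\in(0,1]$, with the following properties.*

1. *$T^0$ and $T^1$ have the same moments of order at most 11, except that $T^1(y_i^{11})-T^0(y_i^{11})=1$ for $i=1,2$.*
2. *Suppose that $Y\subset\mathbb R^D$ has 30 points and that its moments of order at most 10 are within $\tau\le1$ of those of $T^0$. Then $Y$ can be matched to $T^0$ or to $T^1$ with every point moving by $O(\tau^\theta)$.*

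**The reservoir.** Let $h=64Dg$ and $H=\{g+1,\dots,g+h\}$. Coordinate indices are read modulo $D$.

- If $D=2$, set $Z=H\times H$ and $d=3h/2$.
- If $D\ge3$, set $d=4h-1$ and $Z=\bigcup_aZ_a$, where
$$Z_a=\{u:\ u_{a-1}\in H,\ u_a\in[4h],\ \text{all other coordinates in }[g]\}.$$

In both cases $Z\subseteq[4h]^D\setminus[g]^D$.

We write $K$ for any bound of the form $h^{O(h)}$, where the implied constant depends only on $k$. Its value may change from line to line.

The next lemma says that the reservoir can carry the functional $\partial_{a-1}^{11}$ along a line of direction $a$.

**Lemma 4.6.** *If $c,c'\in[g]^D$ lie on a line of direction $a$ and $\deg f\le d$, then*
$$|\partial_{a-1}^{11}f(c)-\partial_{a-1}^{11}f(c')|\le K\max_{p\in Z}\|\nabla f(p)\|_\infty.$$

The reservoir cannot change the total on a line, and a polynomial of smaller degree certifies this.

**Lemma 4.7.** *For each line $\ell$ of direction $a$ there is a polynomial $f_\ell$ with $\deg f_\ell\le d-h/4$ and $\|f_\ell\|\le K$ such that $\nabla f_\ell=0$ on $Z$. Moreover, for all $c\in[g]^D$ and $\|u-c\|_\infty\le1$,*
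$$f_\ell(u)=\mathbf 1[c\in\ell]\,(u_{a-1}-c_{a-1})^{11}+O(K\|u-c\|_\infty^{12}).$$

**The parameters.** Set
$$\delta=h^{-C_1},\qquad\eta=\delta^{C_2h},\qquad\epsilon=\eta^{11}\delta^{d-h/8},\qquad n=|Z|+30|S|.$$
We write $J$ for any bound of the form $\delta^{-O(h)}$. Again the implied constant depends only on $k$, and in particular not on $C_1$ or $C_2$. Only finitely many bounds $K$ and $J$ occur in the proofs. We first choose the integer $C_1$ so large that every $K\delta^{h/16}$ is $o(1)$.We then choose the integer $C_2\ge4$ so large that every $J\eta^\theta$ is $o(1)$. Finally we put $\gamma=1/(16(11C_2+4))$. These choices give $\eta\le\delta^d$ and $\delta^{h/16}\le\epsilon^\gamma$. We may assume that $g$ is large.

**The two procedures.** Let $c\in S$ have its nonzero weights in directions $a<a'$. Let $T_c^0,T_c^1$ be the images of $T^0,T^1$ under
$$y\mapsto c+\eta\,s_{c,a}^{1/11}\,y_1\,\mathbf e_{a-1}+\eta\,s_{c,a'}^{1/11}\,y_2\,\mathbf e_{a'-1}.$$
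For each line $\ell$, let $a(\ell)$ be its direction and fix a point $c_\ell\in\ell\cap[g]^D$. The procedure encode returns the parameters above and the functional
$$\mathcal M(f)=Z(f)+\sum_{c\in S}T_c^0(f)+\frac{\eta^{11}}{11!}\sum_\ell b_\ell\,\partial_{a(\ell)-1}^{11}f(c_\ell).\tag{2}$$
This definition makes no reference to a solution.

For each $c\in S$, the procedure decode collects the points of $Y$ within distance $1/2$ of $c$. It sets $x'_c$ to $0$ or $1$ according to which of $T_c^0,T_c^1$ is closer to them under the best matching. If there are not exactly 30 such points, it sets $x'_c=0$.

## 5 Proof of Main Result (Theorem 2.1)

*Proof of Theorem 2.1.* Suppose that a learner of type (a) or (b) has the stated running time. Run Algorithm 1, and reject if the learner exceeds its budget or returns invalid output. By Lemma 4.2, an unsatisfiable formula is never accepted.

Suppose now that the formula is satisfiable, and let $P_X$ be given by Lemma 4.3. The table $P_{\mathcal M}$ has at most $(n+1)^D=\mathrm{poly}(m)$ entries, each at least $2^{-O(n)}$. The swap is a fixed set whose coordinates can be chosen algebraic. So (1) and (2) allow us to compute the table to $\mathrm{poly}(m)$ bits in polynomial time. We sample from a dyadic approximation $\widetilde P$ that satisfies
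$$|\widetilde P/P_X-1|\le\epsilon^{1+\gamma}.$$

In case (b), $d_{TV}(\widetilde P,P_X)\le\epsilon^{1+\gamma}$. Hence $d_{TV}(P_X,P_Y)\le\epsilon$ with probability at least $2/3$.

In case (a), we have
$$\mathrm{KL}(\widetilde P\,\|\,P_X)\le\chi^2(\widetilde P\,\|\,P_X)\le\epsilon^{2+2\gamma}.$$
The divergence between the laws of $\epsilon^{-2-\gamma}$ samples is therefore at most $\epsilon^\gamma$. By Pinsker's inequality, $d_{TV}(P_X,P_Y)\le\epsilon$ with probability at least $2/3-o(1)$.

In both cases, Lemma 4.4 shows that the algorithm accepts whenever this event occurs. Two repetitions give bounded error.

It remains to bound the time. Since $\log(1/\epsilon)=\Theta(g\log g)$ and $g^D=\Theta(m)$,
$$\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^D=\Theta(m)\qquad\text{and}\qquad n=O(m)\le\log^D(1/\epsilon).$$
Algorithm 1 thus takes time $2^{O(cm)}\mathrm{poly}(m)$, which contradicts rETH when $c$ is small. ∎

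*Proof of Corollary 2.3.* Replace the learner by a fitting algorithm applied to $\widetilde P$. If the formula is satisfiable, its output is within $(C+1)\epsilon^{1+\gamma}\le\epsilon$ of $P_X$, and Lemma 4.4 applies. All other steps take deterministic polynomial time. ∎

## References

- [BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- [Ben65] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
- [BR13] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT 2013.
- [DDKT16] C. Daskalakis, A. De, G. Kamath, C. Tzamos. A size-free CLT for Poisson multinomials and its applications. STOC 2016.
- [DDS12] C. Daskalakis, I. Diakonikolas, R. Servedio. Learning Poisson binomial distributions. STOC 2012.
- [DGR99] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.
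- [DKS16a] I. Diakonikolas, D. Kane, A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. STOC 2016.
- [DKS16b] I. Diakonikolas, D. Kane, A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. COLT 2016.
- [DKT15] C. Daskalakis, G. Kamath, C. Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. FOCS 2015.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [DLS13] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS 2013.
- [DP08] C. Daskalakis, C. Papadimitriou. Discretized multinomial distributions and Nash equilibria in anonymous games. FOCS 2008.
- [GGG18] V. Gandikota, B. Ghazi, E. Grigorescu. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM J. Comput.*, 2018.
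- [GRW16] P. Görlach, C. Riener, T. Weißer. Deciding positivity of multisymmetric polynomials. *J. Symbolic Comput.*, 2016.
- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- [Kos89] V. P. Kostov. On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proc. Roy. Soc. Edinburgh A*, 1989.
- [PV88] L. Pitt, L. Valiant. Computational limitations on learning from examples. *J. ACM*, 1988.
- [Ren92] J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.*, 1992.
- [Rie12] C. Riener. On the degree and half-degree principle for symmetric polynomials. *J. Pure Appl. Algebra*, 2012.
- [VV11] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.

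## A Proofs for Section 3

*Proof of Lemma 3.1.* Let $w\in\mathbb C^D$ with $\|w\|_\infty\le1/(8n)$. Put $z_k=1-\sum_aw_a/k$ and $z_a=z_k+w_a$. Then $\sigma=1$ and $\|z\|_\infty\le1+1/(4n)$, and the generating polynomial equals
$$G_X(w)=\prod_{u\in X}(1+\delta\langle u,w\rangle).$$
Every row has $\delta\|u\|_1\le2$, so $|G_X-1|\le e^{1/4}-1<1/2$, and likewise for $Y$. Also $|G_X-G_Y|\le2\epsilon e^{1/4}$. Hence $|\log G_X-\log G_Y|\le6\epsilon$.

For $\alpha\ne0$, the coefficient of $w^\alpha$ in $\log G_X$ is
$$\pm\frac{(|\alpha|-1)!}{\alpha!}\,\delta^{|\alpha|}X(u^\alpha),$$
and the fraction is at least $1/|\alpha|$. Cauchy's estimate gives
$$|X(u^\alpha)-Y(u^\alpha)|\le6\epsilon\,|\alpha|\,(8n/\delta)^{|\alpha|}.$$
Since $X(1)=Y(1)$, the lemma follows. ∎

*Proof of Lemma 3.2.* For $F(z)$ homogeneous of degree $j$, let $|F|_*$ be the largest absolute ratio of a coefficient of $F$ to the corresponding coefficient of $\sigma^j$. This norm is submultiplicative, with $|\sigma|_*=1$ and $|w_a|_*=k$. Give a series $\sum_jF_jt^j$ the norm $\sum_j|F_j|_*$, which is also submultiplicative.

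The exponent in (1) has norm at most $N(\mathcal M)$. So the exponents for $X$ and $\mathcal M$ have norm at most $1/4$, and they differ by at most $N(\mathcal M-X)$. Their exponentials are within $e^{1/4}-1<0.3$ of $1$, and within $e^{1/4}N(\mathcal M-X)$ of each other.

Thus the ratios of $P_X$ and $P_{\mathcal M}$ to the multinomial law $\sigma^n$ lie in $[0.7,1.3]$ and differ by at most $1.3\,N(\mathcal M-X)$. Setting $z=(1,\dots,1)$ gives $w=0$, so $P_{\mathcal M}$ has total mass one. ∎

## B Description and guarantees of lineSystem

We use the classical routing argument of [Ben65]. Every permutation $\pi$ of $[r]^D$ is a composition of $2D-1$ permutations, of which the $t$-th changes only coordinate $a_t$, where
$$(a_1,\dots,a_{2D-1})=(1,2,\dots,D,\dots,2,1).$$

To see this, form a bipartite multigraph on two copies of $[r]^{D-1}$. For each $u$, join the last $D-1$ coordinates of $u$ to those of $\pi(u)$. The graph is $r$-regular, so it has a proper $r$-edge-coloring. Replace $u_1$ by the color of its edge, route each color class recursively, and then correct the first coordinate.

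*Proof of Lemma 4.2.* **Equations.** Write a clause with literals $y_1,y_2,y_3$ as $y_1+y_2+y_3-z-z'=1$, using two fresh bits. Give each occurrence of a variable its own copy, and chain the copies by equalities. List every equation twice. This gives $O(m)$ equations over $\{0,1\}$, each with at most five unknowns and coefficients $\pm1$. Each unknown occurs in between two and six equations.

**Wires.** Take a sufficiently large $r=\Theta(m^{1/D})$ divisible by six. Split $[r]^D$ into blocks of six consecutive points in direction 2. Assign distinct source blocks to the unknowns and distinct target blocks to the equations.

Each incidence between an unknown and an equation is a *wire*. Give it its own point in the corresponding source block and its own point in the corresponding target block. Extend the map from sources to targets to a permutation of $[r]^D$, and route it as above.

A wire that visits $u^0,\dots,u^{2D-1}$ receives the sites
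$$c^t=u^t+r(\mathbf e_{a_1}+\dots+\mathbf e_{a_t})\in[g]^D,\qquad g=3r.$$
Different values of $t$ use disjoint translates of $[r]^D$, so the sites of all wires are distinct.

**Constraints.** We impose three kinds of equations on the bits at these sites.

- Along each wire, $x_{c^{t-1}}=x_{c^t}$. This equation lies on a line of direction $a_t$.
- The first sites of the wires of one unknown are chained by equalities. These lie on a line of direction 2.
- Each original equation is imposed on the last sites of its wires, again on a line of direction 2.

This system is solvable exactly when the formula is satisfiable. Each site occurs in at most three equations, and these have exactly two different directions.

**Merging.** A line carries at most $3g$ equations. Multiply its $j$-th equation by $16^j$ and add. On binary inputs, the two sides of each equation differ by an integer smaller than 16 in absolute value. So the sum holds only if every equation holds.

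A nonempty signed sum of distinct powers of 16 is nonzero, so each site has exactly two nonzero weights. Lines without equations get $b_\ell=0$. ∎

## C Description and guarantees of the swap

*Proof of Lemma 4.5.* **Construction.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\phi\in(0,\pi/12)$ be small. Consider the unit circle, the vertical line $\operatorname{Re}w=\cos\phi$, and the horizontal line $\operatorname{Im}w=\cos\phi$. The lines meet the circle in the set of four *junctions*
$$I=\{e^{\pm i\phi},\ ie^{\pm i\phi}\}.$$
Let $O_\pm$ be the regular 12-gon on the circle that contains $e^{\pm i\phi}$. It contains exactly the two junctions of that sign. No other regular 12-gon on the circle contains a junction.

Fix distinct rationals $y_1,\dots,y_{10}$ very close to 2, and let $p(y)=y\prod_j(y-y_j)$. For small $\phi$, the polynomial $p(y)-p(\pm\sin\phi)$ has eleven real roots: $\pm\sin\phi$ and ten roots close to 2. Let $V_\pm$ be the points of the vertical line at these heights. Define
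$$T^1=O_++V_-+iV_--I,\qquad T^0=O_-+V_++iV_+-I.$$
Each multiset has ten points on the circle and ten further points on each line. Taking $\sin\phi$ rational makes all coordinates algebraic.

**Moments.** The two polygons have the same moments of order at most 11. The polynomials that define $V_+$ and $V_-$ differ only in their constant terms. By Newton's identities, the heights have equal power sums of orders up to 10 and different power sums of order 11.

So, up to order 11, $T^0$ and $T^1$ differ exactly in the two pure moments of order 11. Rescaling each axis by a nonzero real makes both differences equal to 1. This does not affect part 2, which we prove before rescaling.

**Exact rigidity.** Let $Y$ have the same moments as $T^1$ up to order 10. We show that $Y\in\{T^0,T^1\}$.

*Step 1: support and counts.* The second moments of the other $D-2$ coordinates vanish, so $Y\subset\mathbb C$. The nonnegative polynomial
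$$\big[(|w|^2-1)(\operatorname{Re}w-\cos\phi)(\operatorname{Im}w-\cos\phi)\big]^2$$
has degree 8 and vanishes on $T^1$. Hence $Y$ lies on the circle and the two lines.

Let $\psi=(|w|^2-1)(\operatorname{Im}w-\cos\phi)$. It takes nearly equal nonzero values at ten points of $T^1$ and vanishes at the others. Therefore
$$Y(\psi)^2/Y(\psi^2)=T^1(\psi)^2/T^1(\psi^2)>9.$$
By Cauchy–Schwarz, at least ten points of $Y$ lie on the vertical line and on neither of the other two curves. The same holds for the horizontal line. So the part $Y_0$ of $Y$ on the circle has at most ten points.

*Step 2: moments on the circle.* The signed measure $Y_0-O_+$ annihilates
$$(\operatorname{Re}w-\cos\phi)(\operatorname{Im}w-\cos\phi)\,f$$
whenever $\deg f\le8$. On the circle these functions form a space of dimension 17. That space lies in the space of trigonometric polynomials of degree at most 10 that vanish on $I$, which has dimension $21-4=17$. The two spaces are thus equal.

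Consequently there is a signed measure $\nu$, equal to $Y_0$ outside $I$, such that
$$\nu(1)=12,\qquad\nu(w^j)=0\quad(1\le|j|\le10).$$

*Step 3: $\nu$ is a regular 12-gon.* The function $\Psi(t)=\sum_w\nu\{w\}/(1-tw)$ is $12+O(t^{11})$ at zero and $O(t^{-11})$ at infinity.

Let $U=Y_0+I$, a multiset of at most 14 points, and let $Q(t)=\prod_{w\in U}(1-tw)$. Then $\Psi Q$ is a polynomial of degree at most 3. Write
$$\Psi Q=12\prod_{w\in W}(1-tw),$$
where $W$ is a multiset of at most three nonzero complex numbers.

Since $\Psi Q\equiv12Q\pmod{t^{11}}$, the multisets $U$ and $W$ have equal power sums of orders $1,\dots,10$. The signed measure $U-\nu-W$ therefore has ten vanishing power sums. It is supported on at most seven nonzero points, so it is zero by the Vandermonde determinant.

Thus $\nu=U-W$ has integer weights. The rational function $G(t)=\prod_w(1-tw)^{\nu\{w\}}$ satisfies both $\Psi=12/G$ and $\Psi=12-tG'/G$. Hence $12G-tG'=12$, and comparing Taylor coefficients gives $G=1-\lambda t^{12}$. As $\nu$ has mass 12 and lies on the circle, it is a regular 12-gon.

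*Step 4: conclusion.* Since $|Y_0|\le10$, the polygon $\nu$ contains at least two junctions. So $\nu=O_\pm$, and $Y_0$ is this polygon without its junctions. Each line then holds exactly ten further points.

Suppose that $\nu=O_+$. Then $Y$ and $T^1$ agree on the circle. The polynomials $(\operatorname{Im}w-\cos\phi)^j$ for $1\le j\le10$ vanish on the horizontal line. They show that the ten vertical points of $Y$ and of $T^1$ have the same first ten power sums, so these points coincide. The horizontal points coincide in the same way, and $Y=T^1$. If $\nu=O_-$, the same argument gives $Y=T^0$.

**Stability.** The Łojasiewicz inequality [BCR98, Corollary 2.6.7] states the following. If $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_1$ vanishes wherever $F_2$ does, then $|F_1|\le C|F_2|^\theta$ for some $C$ and $\theta\in(0,1]$.

For $\tau\le1$, the second moments confine $Y$ to a fixed ball. Apply the inequality with $F_1$ the matching distance to $\{T^0,T^1\}$ and $F_2$ the largest moment error. ∎

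## D Guarantees of the reservoir

Let $q(t)=\prod_{j\in H}(t-j)$. Call a number *bounded* if its absolute value is at most $K$, and call a polynomial of degree $O(h)$ bounded if its norm is at most $K$.

Boundedness is preserved by a constant number of products, derivatives, integrals, and evaluations at points of size $O(h)$. For $O(h)$ distinct integer nodes of size $O(h)$, the Lagrange basis polynomials are bounded. So are the Hermite basis polynomials for values and first derivatives.

*Proof of Lemma 4.6.* By homogeneity, we may assume that $\|\nabla f\|_\infty\le1$ on $Z$.

**Case $D=2$.** Call the variables $x,y$. It suffices to show that $f_{xy}$ is bounded, since the required difference is an integral of $\partial_x^{10}f_{xy}$ or of $\partial_y^{10}f_{xy}$.

Polynomial division gives
$$f_x=Aq(x)+Bq(y)+r_1,\qquad f_y=Cq(x)+Eq(y)+r_2.$$
Here $A,B,C,E$ have total degree at most $d-1-h=h/2-1$, and $r_1,r_2$ have degree less than $h$ in each variable. The remainders interpolate $\nabla f$ on $H\times H$, so they are bounded. The identity $f_{xy}=f_{yx}$ reads
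$$A_yq(x)+(Bq(y))_y=(Cq(x))_x+E_xq(y)+\text{a bounded polynomial}.\tag{3}$$
At a point $(i,j)\in H\times H$ it gives
$$C(i,j)q'(i)=B(i,j)q'(j)+O(K).$$

Multiply by $C(i,j)/q'(i)$ and sum over $i\in H$. Since $\deg(BC)\le h-2$, the divided difference $\sum_i(BC)(i,j)/q'(i)$ vanishes. Using $|q'(i)|\ge1$, we get
$$\sum_iC(i,j)^2\le K\sum_i|C(i,j)|.$$
So $C$ is bounded on the grid, and hence as a polynomial. The same holds for $B$ by symmetry.

By (3), $A_yq(x)-E_xq(y)$ is now bounded. Evaluate it at $y\in H$ and $x\in H+h$, where $|q(x)|\ge1$. Interpolation shows that $A_y$ is bounded, and therefore so is $f_{xy}$.

**Case $D\ge3$.** Write $x=u_{a-1}$, $y=u_a$ and $z=u_{a-2}$, and fix the other coordinates at those of $c$. Let $c=(x_0,y_0,z_0)$ and $c'=(x_0,y_1,z_0)$, and put
$$\Delta(x,z)=f(x,y_0,z)-f(x,y_1,z).$$
Since $d<4h$, the gradient of $f$ restricts to bounded polynomials on each of the lines of $4h$ points that make up $Z$.

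The lines of $Z_{a-1}$ show that $\Delta_x(\cdot,j)$ and $\Delta_{xz}(\cdot,j)$ are bounded for $j\in H$. Write $\Delta_x=q(z)^2A+r$, where $r$ has degree less than $2h$ in $z$. Then $r$ is bounded by Hermite interpolation, and $\deg A\le2h-2$. Integrating in $x$ gives
$$\Delta(x,z_0)=A_1(x)+\text{a bounded polynomial},\qquad\deg A_1<2h.$$

The lines of $Z_a$ show that $\Delta(j,z_0)$ and $\Delta_x(j,z_0)$ are bounded for $j\in H$; for the first of these we integrate $f_y$. Hermite interpolation now bounds $A_1$. Hence $\partial_x^{11}\Delta(x_0,z_0)$ is bounded. ∎

*Proof of Lemma 4.7.* Fix $c\in\ell\cap[g]^D$ and let $j_0=c_{a-1}$. Let $\lambda_j$ be the Lagrange basis on $[g]$, and let $\omega(t)=\prod_{j\in[g]}(t-j)$.

**A univariate factor.** We construct a bounded polynomial $F$ of degree at most $h+13g+1$ such that $F'=0$ on $H$ and
$$F(t)=\mathbf 1[j=j_0]\,(t-j)^{11}+O((t-j)^{12})\quad\text{at every }j\in[g].\tag{4}$$
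Take
$$F(t)=\int_1^tq\,(A_0+\omega^{12}A),\qquad A_0(t)=\frac{11\,(t-j_0)^{10}\lambda_{j_0}(t)^{11}}{q(j_0)},\qquad\deg A\le g.$$
For any $A$, the derivative $F'$ has the required behavior on $H$ and on $[g]$. It remains to make $F$ vanish on $[g]$. This asks that
$$\iota(A)=\Big(\int_j^{j+1}q\,\omega^{12}A\Big)_{1\le j<g}$$
equal a given vector with bounded entries.

The function $q\,\omega^{12}$ does not change sign on $[1,g]$. Every sign pattern of $\iota(A)$ is therefore attained by some $A=\pm\prod_{j\in R}(t-j)$ with $R\subseteq[g]$. For such $A$, each entry of $\iota(A)$ has absolute value at least a constant $\kappa>0$. Indeed, on the middle half of each interval we have $|q|\ge1$ and $|\omega|,|A|\ge1/16$.

The convex hull of these vectors has support function at least $\kappa\|\cdot\|_1$, so it contains $[-\kappa,\kappa]^{g-1}$. A bounded multiple of a convex combination of these polynomials is the required $A$.

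**The other factors.** For each $b\notin\{a,a-1\}$, let $\mu_b=\lambda_{c_b}$. When $D\ge3$ and $b=a-2$, use $\mu_b=\lambda_{c_b}q/q(c_b)$ instead. Put
$$\chi_b(t)=\mu_b(t)^2\big(1-2\mu_b'(c_b)(t-c_b)\big).$$
Then $\chi_b(j)=\mathbf 1[j=c_b]$ and $\chi_b'(j)=0$ for $j\in[g]$. When $D\ge3$, the polynomial $\chi_{a-2}$ also has double zeros on $H$. Define
$$f_\ell(u)=F(u_{a-1})\prod_{b\ne a,a-1}\chi_b(u_b).$$

This polynomial is bounded, and (4) gives its expansion on $[g]^D$. Since $13g+1+2Dg\le h/4$, its degree is at most $5h/4$ for $D=2$ and at most $13h/4$ for $D\ge3$. Both bounds are at most $d-h/4$.

For $D=2$, the gradient vanishes on $Z$ because $F'=0$ on $H$. For $D\ge3$ there are three cases.

- On $Z_a$, we have $F'=0$ and every $\chi_b'=0$, and $f_\ell$ does not depend on $u_a$.
- On $Z_{a-1}$, the factor $\chi_{a-2}$ has a double zero.
- On every other $Z_b$, we have $u_{a-1}\in[g]$, so $F$ has a multiple zero. ∎

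## E Guarantees of encode and decode

*Proof of Lemma 4.3.* The bounds on $n$ and $\epsilon$ follow from their definitions. Given a solution $x$, define
$$\Lambda(f)=\frac1{11!}\sum_\ell\sum_{c\in\ell\cap S}x_c\,s_{c,a(\ell)}\Big(\partial_{a(\ell)-1}^{11}f(c)-\partial_{a(\ell)-1}^{11}f(c_\ell)\Big).$$
By Lemma 4.6, $|\Lambda(f)|\le K\max_Z\|\nabla f\|_\infty$ whenever $\deg f\le d$. By the Hahn–Banach theorem, there are vectors $v_p$ with $\sum_{p\in Z}\|v_p\|_1\le K$ such that
$$\Lambda(f)=\sum_{p\in Z}\langle v_p,\nabla f(p)\rangle\qquad(\deg f\le d).\tag{5}$$

Let
$$X=\{p-\eta^{11}v_p:p\in Z\}+\sum_{c\in S}T_c^{x_c}.$$
Its $n$ points lie in $[0,5h]^D$, so they define valid rows.

Let $f=u^\alpha$. Its derivatives of order at most 12 are $O((10h)^{|\alpha|})$ on this box. We apply Taylor's theorem, Lemma 4.5(1), and the equations $\sum_{c\in\ell\cap S}s_{c,a(\ell)}x_c=b_\ell$. Together with (2), they give
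$$X(f)-\mathcal M(f)=\eta^{11}\Big(\Lambda(f)-\sum_{p\in Z}\langle v_p,\nabla f(p)\rangle\Big)+O\big(K\eta^{12}(10h)^{|\alpha|}\big).$$
By (5), the bracket vanishes for $|\alpha|\le d$. For every $\alpha$, it is at most $K(10h)^{|\alpha|}$ in absolute value.

Put $\rho=10k^2h\delta$. For large $C_1$ we have $\rho\le1/2$ and $N(X)\le2n\rho\le1/8$. Moreover,
$$N(\mathcal M-X)\le K\eta^{12}+K\eta^{11}\rho^d\le K\eta^{11}\delta^d=K\epsilon\,\delta^{h/8}\le\epsilon^{1+\gamma}/4.$$
Lemma 3.2 completes the proof. ∎

*Proof of Lemma 4.4.* By Lemma 3.1, every polynomial $f$ of degree $O(h)$ and norm at most $K$ satisfies
$$|X(f)-Y(f)|\le J\eta^{11}.\tag{6}$$

**Step 1: $Y$ lies near the grid.** Let $Q(t)=\prod_{j\in[4h]}(t-j)$ and $f=\sum_aQ(u_a)^2$. The points of $X$ are within $K\eta$ of $[4h]^D$, so $X(f)\le K\eta^2$. By (6), $Y(f)\le J\eta^2$.

Since $|Q(t)|\ge\frac12\operatorname{dist}(t,[4h])$, every point of $Y$ is within $J\eta$ of $[4h]^D$. Let $X_c$ and $Y_c$ be the parts of $X$ and $Y$ near the grid point $c$.

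**Step 2: local moments agree.** Let $\lambda_j$ be the Lagrange basis on $[4h]$, and put
$$\beta_j=1-(1-\lambda_j^{12})^{12}.$$
At each node $j'$, this polynomial is $\mathbf 1[j=j']+O((t-j')^{12})$. Apply (6) to $(u-c)^\alpha\prod_a\beta_{c_a}(u_a)$. The Taylor remainders total at most $J\eta^{12}$, so
$$\big|X_c((u-c)^\alpha)-Y_c((u-c)^\alpha)\big|\le J\eta^{11}\qquad(|\alpha|\le10).$$

Taking $\alpha=0$ shows that $|X_c|=|Y_c|$ for every $c$. In particular, $Y_c$ is empty outside $Z\cup S$. Taking $|\alpha|=1$ shows that, for $p\in Z$, the single point of $Y_p$ is within $J\eta^{11}$ of $p$.

**Step 3: each site holds one of the two states.** Let $c\in S$. Undo the affine map that defines $T_c^0$ and $T_c^1$, rescaling the other $D-2$ coordinates by $1/\eta$. The image of $Y_c$ has moments of order at most 10 within $J\eta$ of those of $T^0$.

By Lemma 4.5(2), $Y_c$ is within $J\eta^{1+\theta}=o(\eta)$ of one of $T_c^0,T_c^1$. These two states are $\Omega(\eta)$ apart, so the nearby one is $T_c^{x'_c}$, where $x'=\mathrm{decode}(Y)$.

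**Step 4: the equations hold.** Let $\ell$ be a line of direction $a$, and take $f_\ell$ from Lemma 4.7. Its gradient vanishes on $Z$, so the reservoir contributes at most $J\eta^{22}$ to $Y(f_\ell)-X(f_\ell)$. The expansion of $f_\ell$ at the sites, Step 3, and Lemma 4.5(1) then give
$$Y(f_\ell)-X(f_\ell)=\eta^{11}\sum_{c\in\ell\cap S}s_{c,a}(x'_c-x_c)+O(J\eta^{11+\theta}).$$

Since $\deg f_\ell\le d-h/4$, Lemma 3.1 gives a sharper bound than (6):
$$|Y(f_\ell)-X(f_\ell)|\le K\epsilon\,\delta^{-(d-h/4)}=K\eta^{11}\delta^{h/8}.$$
Therefore
$$\Big|\sum_{c\in\ell\cap S}s_{c,a}x'_c-b_\ell\Big|\le K\delta^{h/8}+J\eta^\theta<1.$$
The left side is an integer, so it is zero. ∎

## F Proof of Theorem 2.2

We may assume that $L$ exceeds a large constant. Put $\zeta=e^{-10kL}$ and $R=40k^2L$.

We first prove a multivariate form of the degree principle (compare [Rie12, GRW16]).

**Lemma F.1.** *Let $r\ge1$. For any $N$ points in a box in $\mathbb R^D$, there are $N$ points in the same box that have the same moments up to order $r$ and take at most $(r+2)^D$ distinct values.*

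*Proof.* Let $m_\alpha$ be the given moments. Over $N$-tuples in the box, minimize
$$\sum_{i,a}y_{ia}^{r+1}+\lambda\sum_{|\alpha|\le r}\Big(\sum_iy_i^\alpha-m_\alpha\Big)^2.$$
At a minimizer there is a single polynomial $\sum_ay_a^{r+1}+(\text{terms of degree}\le r)$ of which every $y_i$ is a critical point, relative to the open face that contains it.

On a face of dimension $j$, the critical equations express each $y_a^r$ through terms of lower total degree. The quotient ring is thus spanned by $r^j$ monomials, and there are at most $r^j$ solutions. Summing over the faces gives $(r+2)^D$. Let $\lambda\to\infty$ and take a limit point. ∎

**Cells.** Let $t_0=\zeta$ and $t_{j+1}=t_j+\sqrt{t_j}/(2k^2)$. The sequence exceeds 1 after $O(\log L)$ steps.

A *cell* $C$ specifies a heavy index $b\in[k]$ and, for each $a\ne b$, an interval $\{0\}$ or $[t_j,t_{j+1}]$ for $p_a$. We keep only the cells on which $p_b\ge1/(2k)$ throughout. There are $O(\log^DL)$ cells. Let $p^C$ be the corner of $C$ at which every $p_a$ with $a\ne b$ is smallest.

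In each row of the target $P$, move the entries below $\zeta$ to the largest entry. This changes $P$ by at most $nk\zeta$ and puts every row in a cell. We work with this modified $P$.

A *guess* gives, for each cell, its number of rows $n_C$ and a nonnegative integer vector $\mu_C$ within 1 of the sum of these rows in every coordinate. We try all $\exp(O(L\log^DL))$ guesses.

**The relevant frequencies.** Let $\Theta=\{z\in\mathbb C^k:z_a^{n+1}=1\text{ for all }a\}$, and write $\widehat Q(z)=\prod_i\langle p_i,z\rangle$.

Define weights on pairs of outcomes as follows. A cell with heavy index $b$ adds $\mu_{C,a}$ to $W_{ab}=W_{ba}$ for each $a\ne b$. Let
$$\Omega=\Big\{z\in\Theta:\ \sum_{a<b}W_{ab}|z_a-z_b|^2\le2R\Big\}.$$
For a row $p$ with heavy index $b$, put $E_p(z)=\sum_ap_a|z_a-z_b|^2$. Then
$$|\langle p,z\rangle|^2=1-\sum_{a<a'}p_ap_{a'}|z_a-z_{a'}|^2\le1-\frac{E_p(z)}{2k}.$$
If $Q$ is consistent with the guess, then $\sum_iE_{p_i}(z)$ is within $L$ of the sum that defines $\Omega$. Hence
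$$|\widehat Q|\le\zeta\ \text{ off }\Omega,\qquad n_CE_{p^C}\le3R\ \text{ on }\Omega.\tag{7}$$

**Lemma F.2.** *If $P$ and $Q$ are consistent with the same guess, then*
$$d_{TV}(P,Q)\le L^{O(1)}\Big(\operatorname*{avg}_{z\in\Omega}|\widehat P(z)-\widehat Q(z)|^2\Big)^{1/2}+\frac\epsilon{100}.$$

*Proof.* Take a maximum spanning tree of $[k]$ for the weights $W$. Put $V=\prod_e\sqrt{1+W_e}$, where the product is over its edges.

Each tree edge $e$ defines a cut, and every pair that crosses the cut has weight at most $W_e$. Consider the total count on one side. Its variance is at most the expected number of rows that land on the side opposite their heavy index. This is at most $k^2W_e+L$ under both laws. Its two means differ by at most $L$.

These $k-1$ counts determine the sample. By Bernstein's inequality, both laws put mass at least $1-\zeta$ on a common set of size $L^{O(1)}V$.

For uniform $z\in\Theta$, the ratios $z_a/z_b$ along the tree edges are independent and uniform. Since $W_e\le n+L$, it follows that $|\Omega|/|\Theta|\le L^{O(1)}/V$.

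Now apply Cauchy–Schwarz on the common set, followed by Parseval's identity. By (7), the frequencies outside $\Omega$ contribute at most $L^{O(1)}\sqrt V\,\zeta$, which is far below $\epsilon$. ∎

**A low-degree surrogate.** Call a cell *large* if $n_C\ge9R^2$. For a row in a large cell and $z\in\Omega$, put
$$w_i=\frac{\langle p_i-p^C,z\rangle}{\langle p^C,z\rangle}.$$
By Cauchy–Schwarz and the widths of the intervals,
$$|\langle p^C,z\rangle-z_b|\le\sqrt{E_{p^C}(z)}\le\tfrac12,\qquad|\langle p_i-p^C,z\rangle|\le\tfrac12\sqrt{E_{p^C}(z)}.$$
So (7) gives $|w_i|\le n_C^{-1/4}$ and $\sum_i|w_i|^2\le3R$.

The factor of $\widehat Q(z)$ that belongs to this cell is
$$\langle p^C,z\rangle^{n_C}\exp\Big(\sum_i\log(1+w_i)\Big).$$
Truncating the logarithms at degree $r_C=O(L/\log n_C)$ changes the exponent by at most $\zeta$. The exponent is within $O(L)$ of the known number $\langle\mu_C-n_Cp^C,z\rangle/\langle p^C,z\rangle$. We may therefore replace the exponential by its Taylor polynomial of degree $O(L)$ about this number, with relative error at most $\zeta$.

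Keeping the exact factors of the small cells, we obtain a polynomial $G_z$ of degree $L^{O(1)}$ in the rows. It satisfies $|G_z-\widehat Q(z)|\le L\zeta$ for every consistent $Q$ and every $z\in\Omega$. It depends on a large cell only through the moments of its rows up to order $r_C$.

**The algorithm.** Let $\epsilon'=\epsilon/L^{C_3}$ for a large constant $C_3$, and allow tolerance $\epsilon'/8$. By Hoeffding's inequality, the empirical transform $\widehat P_{\rm emp}$ of $O(L/\epsilon'^2)$ samples is within $\epsilon'$ of $\widehat P$ on all of $\Theta$ with probability at least $0.9$.

For each guess, we look for consistent rows such that
$$\operatorname*{avg}_{z\in\Omega}|G_z-\widehat P_{\rm emp}(z)|^2\le16\,\epsilon'^2.\tag{8}$$
For the correct guess, the rows of $P$ satisfy (8) with room to spare. By Lemma F.2, every solution for this guess is within $\epsilon/20$ of $P$.

By Lemma F.1, we may restrict each large cell to $(r_C+2)^D$ distinct rows. We enumerate their multiplicities. Since $\log n_C\le L$, the number of choices for one cell is at most
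$$(n_C+1)^{(r_C+2)^D}=\exp(O(L^D)).$$
A small cell has $O(L^2)\le O(L^D)$ rows. Each of the resulting $\exp(O(L^D\log^DL))$ systems therefore has $v=O(L^D\log^DL)$ real unknowns and $O(v)$ polynomial inequalities of degree $L^{O(1)}$.

Consider a bounded system of $s$ inequalities of degree $\Delta$ in $v$ unknowns. By [Ren92], one can decide it and approximate a solution in time $(s\Delta)^{O(v)}$ times a polynomial in the bit lengths of the input and output. The slack in (8) lets us round its coefficients and the solution to $L^{O(1)}$ bits. The cell endpoints may likewise be rounded down as they are defined. Each system thus takes time $\exp(O(L^D\log^{D+1}L))$, which also covers forming the average over $\Omega$.

We obtain a list of $M=\exp(O(L^D\log^DL))$ PMDs, one of which is within $\epsilon/10$ of the sampled distribution. The minimum distance estimator [DL01, Chapter 6] uses $O(\log M/\epsilon^2)$ fresh samples and time $\mathrm{poly}(M,n^k,1/\epsilon)$. With probability at least $0.9$, it returns a member of the list whose error is at most three times the smallest error, plus $\epsilon/2$. This PMD is within $\epsilon$ of the target. Since $D=k-1$, Theorem 2.2 follows. ∎
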